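# A Homotopy Classification of Splitting Semantics for Logic Programs over Finite Universes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric splitting theorem by Ferraris *et al.* allows the stable models of a program to be obtained from those of its parts. We determine all semantics that satisfy this theorem, respect intuitionistic equivalence, and permit the usual use of auxiliary predicates in rule bodies. The classification holds over any finite universe, for non-ground programs with disjunction, choice rules, the count aggregate, and nested expressions. Each such semantics judges a model solely by the homotopy type of the poset of smaller models of its reduct, and splitting corresponds to the topological join. There are continuum many such semantics. The stable model semantics is the least of them, and there is exactly one maximal semantics for each prime number. Only the stable model semantics also satisfies the module theorem by Babb and Lee, in which modules may share rules. Every semantics in the classification has an extension to arbitrary first-order sentences that still satisfies the splitting theorem.

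## 1 Introduction

The splitting theorem (Lifschitz and Turner 1994; Ferraris et al. 2009) and the module theorem (Janhunen et al. 2009; Babb and Lee 2012) are the basis of modular reasoning in answer set programming. In correctness proofs they are typically combined with two other tools: replacing a program with an intuitionistically equivalent one (Lifschitz et al. 2001), and introducing or removing an auxiliary predicate (Tamaki and Sato 1984; Ferraris 2011).

These results say that the stable model semantics is modular. In this paper we study the converse question: which semantics are modular in this sense? Babb and Lee (2012) isolated one difference between the two theorems, namely that the module theorem allows a rule to be shared by both parts, and they extended the splitting theorem accordingly. For stable models this is a short step. We show that, as a requirement on a semantics, it is the difference between having one solution and having continuum many.

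Our answer is topological. A model is stable when its reduct has no smaller models. In general the smaller models form a partially ordered set, and hence a topological space, which we call the *reduct space*. We prove three results about it.

First, under the hypotheses of the splitting theorem, the reduct space of a program is homotopy equivalent to the topological join of the reduct spaces of its parts. The splitting theorem follows, because a join is empty exactly when both factors are.

Second, over a finite universe, every semantics of programs that supports the three tools above depends only on the homotopy type of the reduct space. This yields a one-to-one correspondence between these semantics and certain classes of finite complexes.

Third, this family has the stable model semantics as its least member, a least member above that one, given by homology spheres, and one maximal member for each prime. Sharing a single disjunctive rule excludes all members but the first.

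The closest earlier work is the axiomatic study of disjunctive semantics (Dix and Müller 1994), in particular the characterization of stable models by Brass and Dix (1997). That characterization rests on partial evaluation, which unfolds atoms through disjunctive heads. We assume splitting instead, and partial evaluation fails for all the new semantics (Section 5). On ground disjunctive programs, the new semantics lie between stable models and the possible models of Sakama and Inoue (1994). Our proofs use the fiber lemma of Quillen (1978), the simple homotopy theory of Whitehead (1939, 1950), and point removals in finite posets, an idea due to Stong (1966) and developed by Barmak and Minian (2008).

Section 2 reviews the background. Section 3 introduces reduct spaces, and Section 4 states the classification. Section 5 illustrates it, and Section 6 extends the semantics to arbitrary first-order sentences. The proofs are in Appendix A.

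## 2 Preliminaries

### *2.1 Review: Stable Models and Programs*

Formulas are built using $\bot,\wedge,\vee,\to,\forall,\exists$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. Infinitely many constants of each kind and arity are available. For a sentence $F$ and a finite list $\mathbf p$ of *intensional* predicate constants, Ferraris et al. (2011) define $\mathrm{SM}[F;\mathbf p]$ as

$$F\wedge\neg\exists\mathbf u\,(\mathbf u<\mathbf p\wedge F^*(\mathbf u)).$$

Here $\mathbf u<\mathbf p$ expresses componentwise inclusion that is proper in some component. The operation $^*$ replaces $\mathbf p$ with $\mathbf u$ in atoms, commutes with $\wedge,\vee,\forall,\exists$, and turns $G\to H$ into $(G^*\to H^*)\wedge(G\to H)$.

A formula is *nested* if every implication in it is a negation. It may contain quantifiers. A *program* is a finite conjunction of sentences $\forall\mathbf x(B\to H)$ whose *body* $B$ and *head* $H$ are nested. The body $\top$ is usually omitted. This covers disjunctive programs, programs with nested expressions (Lifschitz et al. 1999), and the choice rules and count aggregates of RASPL-1 (Lee et al. 2008).

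Let $I$ be a model of a program $F$, and let $\mathbf u$ be a tuple of relations contained in $\mathbf p^I$. We say that $\mathbf u$ is a *model of the reduct* if all rules of $F$ hold when negated subformulas are evaluated in $I$ and the remaining occurrences of $\mathbf p$ are read as $\mathbf u$. This is equivalent to $I\models F^*(\mathbf u)$. Under this evaluation, nested formulas are monotone in $\mathbf u$.

### *2.2 Review: Splitting Theorem and Module Theorem*

An occurrence in a formula is *positive* if it lies in the antecedents of an even number of implications, and *strictly positive* if it lies in none. A formula is *negative on* $\mathbf p$ if no member of $\mathbf p$ occurs in it strictly positively.

We use the dependency graph of Lee and Palla (2012). The graph $\mathrm{DG}[F;\mathbf p]$ has the vertices $\mathbf p$. It has an edge from $p$ to $q$ if, for some strictly positive subformula $A\to B$ of $F$, the predicate $p$ occurs strictly positively in $B$, and $q$ has a positive occurrence in $A$ outside all subformulas of $A$ that are negative on $\mathbf p$. In a program, edges thus lead from head predicates to body predicates, ignoring occurrences under negation.

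*Theorem 1* (*Splitting Theorem, (Ferraris et al. 2009), as stated in (Babb and Lee 2012)*)
Let $F$, $G$ be sentences and let $\mathbf p$, $\mathbf q$ be disjoint lists of predicate constants. Assume that

(a) no strongly connected component of $\mathrm{DG}[F\wedge G;\mathbf{pq}]$ meets both $\mathbf p$ and $\mathbf q$;
(b) $F$ is negative on $\mathbf q$;
(c) $G$ is negative on $\mathbf p$.

Then $\mathrm{SM}[F\wedge G;\mathbf{pq}]$ is equivalent to $\mathrm{SM}[F;\mathbf p]\wedge\mathrm{SM}[G;\mathbf q]$.

*Theorem 2* (*Module Theorem, (Babb and Lee 2012)*)
Let $F$, $G$, $H$ be sentences and let $\mathbf p$, $\mathbf q$ be disjoint. Assume (b) and (c), and assume (a) for the graph of $F\wedge G\wedge H$. Then $\mathrm{SM}[F\wedge G\wedge H;\mathbf{pq}]$ is equivalent to $\mathrm{SM}[F\wedge H;\mathbf p]\wedge\mathrm{SM}[G\wedge H;\mathbf q]$.

### *2.3 Review: Topology of Posets*

A poset is viewed as a space through its *order complex*, whose faces are its finite chains. We write $\simeq$ for homotopy equivalence and $X\star Y$ for the topological join. For complexes on disjoint vertex sets, the faces of the join are the unions of a face of each, the empty face included. The empty space is the unit of $\star$ and is not contractible. A join with a contractible factor is contractible. By $\hat P$ we denote the poset $P$ with a new greatest element.

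We use the following standard facts. For (T1)–(T4) see (Quillen 1978; Björner 1995).

**(T1)** Order-preserving maps $f,g:P\to Q$ with $f\le g$ pointwise are homotopic. In particular, $P\simeq g(P)$ if $g$ is an *interior operator*, that is, order-preserving, idempotent, and below the identity. A nonempty downward directed poset is contractible.

**(T2)** An order-preserving map $f:P\to Q$ is a homotopy equivalence if $\{x: f(x)\ge y\}$ is contractible for every $y\in Q$.

**(T3)** The poset $\hat P\times\hat Q$ without its greatest element is homotopy equivalent to $P\star Q$.

**(T4)** Let each nonempty face $\sigma$ of a complex be assigned a contractible subcomplex $T_\sigma$ of another complex, so that $\sigma\subseteq\tau$ implies $T_\sigma\subseteq T_\tau$. Any two continuous maps that send each $\sigma$ into $T_\sigma$ are homotopic.

For a finite complex $X$ and a prime $\ell$, let $b_\ell(X)$ be the total dimension of the reduced homology of $X$ over the field with $\ell$ elements. Thus $b_\ell(\emptyset)=1$, and $b_\ell(X)=0$ for contractible $X$.

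**(T5)** For finite complexes, $b_\ell(X\star Y)=b_\ell(X)\,b_\ell(Y)$. If $X$ and $Y$ are nonempty, then $X\star Y$ is connected, and it is homotopy equivalent to $S^0\star Z$, where $Z$ is the smash product of $X$ and $Y$. If moreover one factor is connected, then $X\star Y$ is simply connected (Milnor 1956; Hatcher 2002).

An *elementary collapse* removes from a complex a nonempty face $N$ and a face $N\cup\{v\}$, provided that the latter is the only face properly containing $N$.

**(T6)** Two homotopy equivalent, simply connected, finite simplicial complexes are related, up to isomorphism, by a finite sequence of elementary collapses and their inverses (Whitehead 1939, 1950; see also Cohen 1973).

## 3 Splitting as a Topological Join

*Definition 1* (*Reduct Space*)
Let $I$ be a model of a program $F$. The *reduct space* $\mathrm R(F,\mathbf p,I)$ is the set of models $\mathbf u\neq\mathbf p^I$ of the reduct, ordered by componentwise inclusion.

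Thus $I\models\mathrm{SM}[F;\mathbf p]$ iff the reduct space is empty.

*Example 1*
Let $p$ and $q$ be intensional and true in $I$. The reduct space of $p\wedge q$ is empty. The reduct space of $(p\to q)\wedge(q\to p)$ is a single point. The reduct space of $p\vee q$ consists of the incomparable points $\{p\}$ and $\{q\}$, so it is the sphere $S^0$.

The last two models are both unstable, one because of circular support and the other because of a redundant disjunct. The reduct space distinguishes these reasons, and the next theorem shows that this finer information is compositional.

*Theorem 3* (*Join Formula*)
Let programs $F$, $G$ and disjoint lists $\mathbf p$, $\mathbf q$ satisfy conditions (a)–(c) of Theorem 1. For every model $I$ of $F\wedge G$,

$$\mathrm R(F\wedge G,\mathbf{pq},I)\;\simeq\;\mathrm R(F,\mathbf p,I)\star\mathrm R(G,\mathbf q,I).$$

## 4 Classification of Splitting Semantics

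### *4.1 Statement of the Theorem*

Throughout this section we fix a finite nonempty universe $D$. Propositional programs are included, since predicates may have arity 0.

A *semantics* $\mathrm S$ assigns to every program $F$ and list $\mathbf p$ a set $\mathrm S[F;\mathbf p]$ of interpretations, over $D$, of the constants in $F$ and $\mathbf p$. We require that $\mathrm S[F;\emptyset]$ be the set of classical models of $F$. For an interpretation $I$ of a possibly larger signature, $I\models\mathrm S[F;\mathbf p]$ means that the restriction of $I$ belongs to this set. We then say that $\mathrm S$ *accepts* $I$. Equivalences below are asserted for all interpretations over $D$ of the symbols involved.

*Definition 2* (*Splitting Semantics*)
A semantics $\mathrm S$ is a *splitting semantics* if it satisfies the following three laws.

**(Eq)** If programs $F$ and $G$ are equivalent in intuitionistic logic with equality, then $\mathrm S[F;\mathbf p]\Leftrightarrow\mathrm S[G;\mathbf p]$.

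**(Aux)** Let $d\notin\mathbf p$ occur in a program $F(d)$ only in bodies and outside negations. Let $B(\mathbf x)$ be a nested formula without $d$ whose free variables are among $\mathbf x$, and let $F(B)$ be the result of substituting $B$ for $d$. Then

$$\mathrm S[F(d)\wedge\forall\mathbf x(B(\mathbf x)\to d(\mathbf x));\ \mathbf p d]\ \Leftrightarrow\ \mathrm S[F(B);\mathbf p]\wedge\forall\mathbf x(d(\mathbf x)\leftrightarrow B(\mathbf x)).$$

**(Split)** If programs $F$, $G$ and disjoint lists $\mathbf p$, $\mathbf q$ satisfy (a)–(c), then $\mathrm S[F\wedge G;\mathbf{pq}]\Leftrightarrow\mathrm S[F;\mathbf p]\wedge\mathrm S[G;\mathbf q]$.

*Definition 3* (*Admissible Class*)
A class $\mathcal C$ of finite complexes is *admissible* if

- it is closed under homotopy equivalence,
- it contains the empty space and does not contain the one-point space, and
- $X\star Y\in\mathcal C$ iff $X\in\mathcal C$ and $Y\in\mathcal C$.

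For such a class, the semantics $\mathrm S_{\mathcal C}$ is defined by

$$I\models\mathrm S_{\mathcal C}[F;\mathbf p]\quad\text{iff}\quad I\models F\ \text{ and }\ \mathrm R(F,\mathbf p,I)\in\mathcal C. \tag{1}$$

*Theorem 4* (*Classification Theorem*)
Over any finite universe, $\mathcal C\mapsto\mathrm S_{\mathcal C}$ is a bijection from the admissible classes onto the splitting semantics of programs. It preserves inclusion in both directions.

The laws in Definition 2 mention neither reducts nor topology. The link is that (Aux) and (Split) together allow us to delete the body of a non-recursive rule, and this operation can simulate an elementary collapse.

### *4.2 The Order on Splitting Semantics*

We order semantics by inclusion of the sets of accepted models. By a *homology sphere* we mean a finite complex with the integral homology of $S^n$ for some $n\ge-1$, where $S^{-1}=\emptyset$.

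*Theorem 5* (*Least and Maximal Semantics*)
The splitting semantics of programs over a finite universe have the following properties.

(i) SM is the least one.

(ii) Among the others there is a least one, $\mathrm S_{\rm sph}$. It accepts a model iff its reduct space is a homology sphere.

(iii) For each prime $\ell$ there is a splitting semantics $\mathrm S_\ell$ that accepts a model iff its reduct space $X$ has $b_\ell(X)\ne0$. These semantics are pairwise incomparable, and every splitting semantics is contained in one of them.

(iv) There are exactly continuum many splitting semantics.

*Corollary 1* (*Shared Rules*)
For a splitting semantics $\mathrm S$ of programs over a finite universe, the following conditions are equivalent:

- $\mathrm S$ is SM;
- Theorem 2 holds for programs with $\mathrm S$ in place of SM;
- $\{p,q\}\not\models\mathrm S[p\vee q;\,p,q]$.

The new semantics differ from SM in how they read disjunction. Recall that a *possible model* of a ground disjunctive program (Sakama and Inoue 1994) is a stable model of one of its split programs. A split program replaces each rule that has a nonempty head with the rules $a\leftarrow\mathit{Body}$, for the atoms $a$ in some nonempty subset of that head.

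*Proposition 1*
Let $\mathrm S$ be a splitting semantics over a finite universe.

(i) $\mathrm S$ agrees with SM on programs in which every head is an atom, $\bot$, or a choice $A\vee\neg A$ with $A$ an atom.

(ii) For a ground disjunctive program with all atoms intensional, every model accepted by $\mathrm S$ is a possible model.

The possible model semantics itself violates (Eq), since it distinguishes $p$ from $p\wedge(p\vee q)$.

## 5 Example: Vertex Covers

Consider the rule

$$\mathtt{in}(X)\,;\,\mathtt{in}(Y)\leftarrow\mathtt{edge}(X,Y), \tag{2}$$

where `in` is intensional and `edge` describes a finite simple graph. Its models are the vertex covers. Call a vertex of a cover *removable* if all its neighbors are in the cover. The smaller models of the reduct are obtained by deleting a nonempty independent set of removable vertices. So the reduct space is the barycentric subdivision of the complex of these independent sets, and it is empty exactly for minimal covers.

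The following table describes the cover that contains every vertex.

| Graph | Homotopy type of the reduct space | SM | $\mathrm S_{\rm sph}$ | $\mathrm S_2$ | $\mathrm S_3$ |
|---|---|---|---|---|---|
| one edge | $S^0$ | no | yes | yes | yes |
| path on four vertices | point | no | no | no | no |
| cycle on five vertices | $S^1$ | no | yes | yes | yes |
| triangle | three points | no | no | yes | yes |

For a finite complex $K$, take the graph whose vertices are the nonempty faces of $K$, two faces being adjacent when they are incomparable. Its independent sets are the chains of faces, so the reduct space of the full cover is homeomorphic to $K$. When $K$ is a projective plane, this cover is accepted by $\mathrm S_2$ and by no other $\mathrm S_\ell$. As the graph varies, rule (2) alone distinguishes any two admissible classes.

For an application of Theorem 3, take the program $(a\vee b)\wedge(a\wedge b\to c\vee d)$ with all atoms true. Its reduct space is homotopy equivalent to $S^0\star S^0=S^1$, so every splitting semantics other than SM accepts this model. Partial evaluation of the body atom $a$ turns the second rule into a tautology, and the reduct space becomes contractible. Hence SM is the only splitting semantics that allows partial evaluation in the sense of Brass and Dix (1997).

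## 6 Extension to Arbitrary First-Order Sentences

When implications are nested arbitrarily, we define the reduct space using Kripke models. In this section the universe of $I$ may be infinite. We add names for its elements and identify each ground term with the name of its value.

An *approximation* of $I$ on $\mathbf p$ is a rooted Kripke model with finitely many worlds such that

- every world has the universe of $I$, and interprets equality and all constants outside $\mathbf p$ as $I$ does, and
- every maximal world coincides with $I$.

An approximation *forces* a sentence if its root does. A predicate is *full* in an approximation if its extent at the root is its extent in $I$. An approximation is *proper* if some member of $\mathbf p$ is not full in it.

The *components* of $A\wedge B$ and of $A\vee B$ are $A$ and $B$. The components of a quantified sentence are its instances. The only component of $A\to B$ is $B$. A set of sentences is *closed* if it contains the components of its members. Let $\Sigma(F,\mathbf p)$ be the least closed set that contains $F$ and all ground atoms formed from $\mathbf p$. The $\Sigma$-*type* of an approximation is the set of members of $\Sigma$ that it forces.

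*Definition 4* (*Reduct Space of a Sentence*)
For a model $I$ of a sentence $F$, the poset $\mathrm R(F,\mathbf p,I)$ consists of the $\Sigma(F,\mathbf p)$-types of the proper approximations that force $F$, ordered by inclusion.

*Theorem 6* (*Join Formula for the General Theory*)
For arbitrary first-order sentences and arbitrary universes, the following hold.

(i) $\mathrm R(F,\mathbf p,I)$ is empty iff $I\models\mathrm{SM}[F;\mathbf p]$. For programs, Definitions 1 and 4 give isomorphic posets.

(ii) Intuitionistically equivalent sentences have homotopy equivalent reduct spaces.

(iii) If $d$ does not occur in $F$, $G$, $\mathbf p$, and $I$ satisfies $F'=F\wedge\forall\mathbf x(d(\mathbf x)\leftrightarrow G(\mathbf x))$, then $\mathrm R(F',\mathbf pd,I)\simeq\mathrm R(F,\mathbf p,I)$.

(iv) Theorem 3 holds for arbitrary sentences $F$ and $G$.

Over a finite universe these posets are finite. So (1) extends every splitting semantics to all first-order sentences. The extension satisfies Theorem 1 in full, respects intuitionistic equivalence, and admits explicit definitions.

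## 7 Conclusion

Over a finite universe, the symmetric splitting theorem, intuitionistic equivalence and auxiliary predicates determine a semantics of programs up to the choice of an admissible class of homotopy types. The possible choices range from stable models to one maximal semantics for each prime. The shared rules of the module theorem remove this freedom entirely.

The join formula holds for all first-order sentences and all universes, whereas the classification is proved for programs over finite universes. We do not claim that the extensions in Section 6 are unique, and we have not classified the semantics over infinite universes.

## Appendix A Proofs

### *A.1 Lemmas on Approximations*

*Lemma 1*
A sentence forced at some world of an approximation is true in $I$. Conversely, a sentence $K$ that is true in $I$ is forced at every world, provided that every predicate occurring strictly positively in $K$ is full.

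*Proof*
Every world lies below a maximal one, where forcing is truth in $I$. This gives the first claim. The second is proved by induction on $K$, and the only nontrivial case is $A\to B$. If $A$ is forced at some world, then $A$ is true in $I$. Hence so is $B$, and $B$ is forced by the induction hypothesis. ∎

For a closed set $\Sigma\supseteq\Sigma(F,\mathbf p)$, let $\mathrm R_\Sigma$ be the poset of $\Sigma$-types of the proper approximations that force $F$. The next lemma uses the familiar construction of adding a root to Kripke models (Aczel 1968).

We say that a set $n$ of sentences is *supported* by approximations $z_1,\dots,z_k$ ($k\ge1$) if

- every $z_i$ forces all members of $n$,
- $n$ contains all components of its conjunctions and universal sentences, and some component of each of its disjunctions and existential sentences, and
- if $A\to B$ is in $n$ and every $z_i$ forces $A$, then $B\in n$.

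For closed $\Sigma$, the $\Sigma$-type of $z$ is supported by $z$. A set $n$ remains supported if further approximations that force $n$ are added to the list.

*Lemma 2*
Let $n$ be supported by $z_1,\dots,z_k$.

(i) Some approximation forces $n$ and forces only sentences that are forced by every $z_i$.

(ii) If $F\in n\subseteq\Sigma$ and some $z_i$ is proper, then $\{m\in\mathrm R_\Sigma: m\supseteq n\}$ is contractible.

*Proof*
(i) Put a new root below disjoint copies of the $z_i$, and let its true $\mathbf p$-atoms be those in $n$. Whatever the root forces is forced by every $z_i$. We show by induction that the root forces each member of $n$. Only an implication $A\to B$ needs an argument. It holds in every $z_i$. If the root forces $A$, then so does every $z_i$. Hence $B\in n$, and the root forces $B$.

(ii) Given finitely many elements of this poset, possibly none, add approximations that realize them to the list and apply (i). The result is proper and forces $F$. Its type contains $n$ and is contained in each given element. So the poset is nonempty and downward directed, and (T1) applies. ∎

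### *A.2 Proof of Theorems 6 and 3*

*Proof of Theorem 6(i)*
A two-world approximation with root $\mathbf u$ forces $F$ iff $I\models F^*(\mathbf u)$. In any proper approximation, consider a world that is maximal among those differing from $I$. It forces the same sentences as the root of a proper two-world approximation. This proves the first claim.

A negation is forced at a world iff it is true in $I$. So a nested sentence is forced at a world with extents $\mathbf u$ iff it holds for $\mathbf u$ under the evaluation in Section 2.1. If $F$ is a program, the roots of the approximations forcing $F$ are therefore exactly the models of the reduct. Each member of $\Sigma(F,\mathbf p)$ is either forced whenever $F$ is, or is nested. Hence the type is a monotone function of the root. It also determines the root, since it lists the true atoms. ∎

*Proof of Theorem 6(ii) and (iii)*
Let $\Sigma\supseteq\Sigma(F,\mathbf p)$ be closed. The restriction map $\mathrm R_\Sigma\to\mathrm R(F,\mathbf p,I)$ is a homotopy equivalence by Lemma 2(ii) and (T2). We may therefore take $\Sigma$ to be the set of all sentences.

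Claim (ii) follows, because intuitionistically equivalent sentences are forced by the same approximations. For (iii), each approximation on $\mathbf p$ that forces $F$, taken in the language without $d$, has a unique expansion to an approximation on $\mathbf pd$ that forces $F'$. One is proper iff the other is. Replacing $d$ with $G$ shows that inclusions between their types correspond. ∎

*Proof of Theorem 6(iv)*
Let
$$P=\mathrm R(F,\mathbf p,I),\qquad Q=\mathrm R(G,\mathbf q,I),\qquad W=\mathrm R(F\wedge G,\mathbf{pq},I),$$
and let $\Sigma_F=\Sigma(F,\mathbf p)$ and $\Sigma_G=\Sigma(G,\mathbf q)$. The members of $\Sigma_F$ are negative on $\mathbf q$, and those of $\Sigma_G$ are negative on $\mathbf p$.

We identify an element of $W$ with the pair of its restrictions to $\Sigma_F$ and $\Sigma_G$. We identify the greatest elements of $\hat P$ and $\hat Q$ with the types of the one-world approximation. An approximation on $\mathbf p$ is the same as an approximation on $\mathbf{pq}$ in which $\mathbf q$ is full.

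*Step 1.* Let $J$ be $\hat P\times\hat Q$ without its greatest element. We show that $J\subseteq W$.

Let $(m,m')\in J$ be realized by an approximation $y$ on $\mathbf p$ and an approximation $y'$ on $\mathbf q$. By Lemma 1, $y'$ forces $m$ and $y$ forces $m'$. So $m\cup m'$ is supported by $y,y'$. The approximation given by Lemma 2(i) is proper, and its type is exactly $(m,m')$.

*Step 2.* Fix $(n,n')\in W$, realized by $z$. Among the strongly connected components of $\mathrm{DG}[F\wedge G;\mathbf{pq}]$ that contain a predicate not full in $z$, choose one, $C$, from which no other is reachable. By condition (a) and symmetry we may assume that $C\subseteq\mathbf p$. Let $z'$ be obtained from $z$ by making all predicates outside $C$ full. It is a proper approximation on $\mathbf p$. We claim:

> (∗) If $A\to B$ belongs to $\Sigma_F$ and is not negative on $C$, then every world that forces $A$ in $z'$ forces $A$ in $z$.

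Subformulas of $A$ that are negative on $\mathbf{pq}$ are evaluated in the same way in $z$ and $z'$, by Lemma 1. A member of $\mathbf{pq}$ that occurs positively in $A$ outside these subformulas receives an edge from $C$. It therefore belongs to $C$ or is full in $z$, and in both cases it is the same in $z$ and $z'$. The remaining occurrences are not positive, and passing from $z'$ to $z$ only shrinks extents. This proves (∗).

It follows by induction that a member of $\Sigma_F$ forced at a world of $z$ is forced at that world of $z'$. For an implication, use Lemma 1 if it is negative on $C$, and use (∗) otherwise. Thus the $\Sigma_F$-type $m_0$ of $z'$ belongs to
$$P_n=\{m\in P: m\supseteq n\}.$$

*Step 3.* We show that $P_n$ is contractible. For $m\in P_n$, realized by $y$, put
$$\mu(m)=n\cup\{K\in m: K\text{ is negative on }C\}.$$
We check that $\mu(m)$ is supported by $y,z'$.

- It is forced by $y$ because it is contained in $m$. It is forced by $z'$ by Step 2 and Lemma 1.
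- The condition on conjunctions, disjunctions and quantifiers holds for each of its two parts.
- Let $A\to B$ be in $\mu(m)$, and let both $y$ and $z'$ force $A$. Then $B\in m$. If $B$ is negative on $C$, then $B\in\mu(m)$. Otherwise $A\to B$ belongs to $n$, and $z$ forces $A$ by (∗). Hence $B\in n$.

By Lemma 2(ii), the subposet $T(m)=\{k\in P: k\supseteq\mu(m)\}$ of $P_n$ is contractible. It contains $m_0$ and every element above $m$, and it grows as $m$ decreases. Assign $T(\min\sigma)$ to each nonempty finite chain $\sigma$ of $P_n$. By (T4), the identity on $P_n$ is homotopic to the constant map with value $m_0$.

*Step 4.* Define $Q_{n'}$ in the same way as $P_n$. By (T3), the set of elements of $J$ above or equal to $(n,n')$ is homotopy equivalent to $P_n\star Q_{n'}$, which is contractible by Step 3. By (T2), the inclusion of $J$ in $W$ is a homotopy equivalence. Finally, $J\simeq P\star Q$ by (T3). ∎

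Theorem 3 follows from parts (i) and (iv).

### *A.3 Proof of Theorem 4: Every Admissible Class Gives a Splitting Semantics*

Let $\mathcal C$ be admissible. If $\mathbf p$ is empty, then so is the reduct space, so $\mathrm S_{\mathcal C}$ is a semantics. Law (Eq) follows from Theorem 6(ii), and (Split) follows from Theorem 3.

For (Aux), let $Z$ be $F(d)\wedge\forall\mathbf x(B(\mathbf x)\to d(\mathbf x))$. Both sides of (Aux) imply $I\models Z$, so assume this. Since $d$ occurs only in bodies and outside negations, $I\models F(B)$.

Write $B[\mathbf u]$ for the relation defined by $B$ under the evaluation in Section 2.1. The map $(\mathbf u,e)\mapsto(\mathbf u,B[\mathbf u])$ is an interior operator on $\mathrm R(Z,\mathbf pd,I)$. Its image is isomorphic to the poset of those models $\mathbf u$ of the reduct of $F(B)$ for which $(\mathbf u,B[\mathbf u])\ne(\mathbf p^I,d^I)$.

If $I\models\forall\mathbf x(d(\mathbf x)\leftrightarrow B(\mathbf x))$, this poset is $\mathrm R(F(B),\mathbf p,I)$, and the two sides of (Aux) agree by (T1). Otherwise the poset has the greatest element $\mathbf p^I$ and is contractible, so both sides are false. ∎

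### *A.4 Proof of Theorem 4: Every Splitting Semantics Arises in This Way*

Let $\mathrm S$ be a splitting semantics over the finite universe $D$.

*Lemma 3*

(i) If a program $\Gamma$ is negative on $\mathbf p$, then $\mathrm S[F\wedge\Gamma;\mathbf p]\Leftrightarrow\mathrm S[F;\mathbf p]\wedge\Gamma$.

(ii) $\mathrm S[F;\mathbf p]$ implies $F$.

(iii) Let $\delta$ be the pair of rules expressing $\forall\mathbf x(d(\mathbf x)\leftrightarrow B(\mathbf x))$, where $B$ is nested and $d$ does not occur in $F$, $B$, $\mathbf p$. Then $\mathrm S[F\wedge\delta;\mathbf pd]\Leftrightarrow\mathrm S[F;\mathbf p]\wedge\delta$.

*Proof*
Claim (i) is (Split) with empty $\mathbf q$. For (ii), let $\Gamma$ consist of the constraints $\forall\mathbf x(B\wedge\neg H\to\bot)$ for the rules of $F$. It follows from $F$ intuitionistically and implies $F$ classically, so (Eq) and (i) apply. For (iii), apply (Aux) to $F\wedge\forall\mathbf x(d(\mathbf x)\to B(\mathbf x))$, and remove the resulting tautology by (Eq). ∎

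A *positive program* over a finite set $V$ of propositional atoms is a program that is satisfied by $V$ and whose bodies and heads are built from $V,\top,\bot$ using $\wedge$ and $\vee$. Its *poset* is the set of its models other than $V$, ordered by inclusion. Its *value* is 1 if $V\models\mathrm S[\Pi;V]$, where $\Pi$ is the program, and 0 otherwise.

A Kripke model forces a positive program iff all its worlds satisfy the program classically. So positive programs with the same models are intuitionistically equivalent.

The rule $\bigwedge U\to\bigvee(V\setminus U)$ excludes exactly the model $U$. So every family of subsets of $V$ that contains $V$ is the set of models of a positive program. Taking the principal down-sets of $\hat Q$, we see that every finite poset $Q$ is isomorphic to the poset of a positive program.

*Lemma 4*
The value of a positive program depends only on the isomorphism type of its poset $Q$. Denote it by $s(Q)$. Then, for every program $F$ and every model $I$ of $F$ over $D$,
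$$I\models\mathrm S[F;\mathbf p]\quad\text{iff}\quad s(\mathrm R(F,\mathbf p,I))=1.$$

*Proof*
Let $f$ be an isomorphism between the sets of models of positive programs $\Pi$ over $V$ and $\Pi'$ over $V'$. By passing through a third copy, we may assume that $V$ and $V'$ are disjoint. Let $\delta$ define each atom $v'\in V'$ by
$$v'\leftrightarrow\bigvee\Big\{\bigwedge U:\ U\models\Pi,\ v'\in f(U)\Big\},$$
and let $\delta'$ define the atoms of $V$ in the same way using $f^{-1}$. Both $\Pi\wedge\delta$ and $\Pi'\wedge\delta'$ have exactly the models $U\cup f(U)$. By (Eq) and Lemma 3(iii), $\Pi$ and $\Pi'$ have the same value.

For the second claim, expand $I$ by new object constants that name the elements of $D$. Let $\Gamma$ consist of

- the domain closure axiom for these names, and the inequalities between them,
- the equalities that give the values of the object and function constants of $F$,
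- the true non-intensional atoms over the names, and the negations of all false atoms over the names, and
- the sentences $\neg\neg\alpha$ for the true intensional atoms $\alpha$ over the names.

Here only predicates from $F$ and $\mathbf p$ are considered. For each true intensional atom $\alpha$, take a new propositional atom $d_\alpha$ and make it true in $I$. Let $V$ be the set of these atoms. Then $\Gamma$ is a program that is true in $I$ and negative on $\mathbf p\cup V$.

Let $\delta$ consist of the definitions $d_\alpha\leftrightarrow\alpha$, and let $\varepsilon$ define each $p\in\mathbf p$ by
$$\forall\mathbf x\Big(p(\mathbf x)\leftrightarrow\bigvee_{I\models p(\mathbf c)}\big(\mathbf x=\mathbf c\wedge d_{p(\mathbf c)}\big)\Big).$$
Given $\Gamma$, the programs $\delta$ and $\varepsilon$ are intuitionistically equivalent.

Given $\Gamma$, we can also intuitionistically expand quantifiers into finite conjunctions and disjunctions, and evaluate terms. We can then replace every negated subformula, and every atomic formula other than the true intensional atoms, with its truth value in $I$. Apply these steps to $F$, and write $d_\alpha$ for each remaining atom $\alpha$. The result is a positive program $\Pi$ over $V$ whose poset is isomorphic to $\mathrm R(F,\mathbf p,I)$.

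Now $F\wedge\delta\wedge\Gamma$ is intuitionistically equivalent to $\Pi\wedge\varepsilon\wedge\Gamma$. By (Eq) and Lemma 3, $I\models\mathrm S[F;\mathbf p]$ iff $I\models\mathrm S[\Pi;V]$. ∎

It remains to show that $s$ is a homotopy invariant. The next two lemmas supply the basic moves.

*Lemma 5*
If $g$ is an interior operator on a finite poset $Q$, then $s(Q)=s(g(Q))$.

*Proof*
Let $y$ be minimal in $Q\setminus g(Q)$. Every element strictly below $y$ is fixed by $g$, so $x=g(y)$ is the greatest such element. Since $g$ restricts to an interior operator on $Q\setminus\{y\}$, it suffices by induction to prove that $s(Q)=s(Q\setminus\{y\})$.

Let $\Pi$ be a positive program over $V$ whose poset is identified with $Q\setminus\{y\}$. The elements strictly above $y$, together with $V$, form an upward closed set of models of $\Pi$. Let $B$ be a formula built with $\wedge$ and $\vee$ that is true in exactly these models of $\Pi$. For a new atom $d$, let $\Pi(d)$ be $\Pi$ together with the rules
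$$d\wedge\bigwedge U\to\bigvee(V\setminus U)$$
for all models $U\neq x$ of $\Pi$ that falsify $B$.

The program $\Pi(B)$ has the same models as $\Pi$. The models of $\Pi(d)\wedge(B\to d)$ are

- the sets $U\cup\{d\}$, for the models $U$ of $\Pi$ that satisfy $B$,
- the models $U$ of $\Pi$ that falsify $B$, and
- the additional set $x\cup\{d\}$.

The first two kinds form a copy of the models of $\Pi$. The additional set is related to them exactly as $y$ is. So the poset of this program is isomorphic to $Q$, and (Aux) gives the claim. ∎

*Lemma 6* (*Body Deletion*)
Let $\Pi\wedge(B\to H)$ be a positive program over $V$. Assume that $\mathrm{DG}[\Pi;V]$ has no path, even of length 0, from an atom of $B$ to an atom of $H$. Then $\Pi\wedge(B\to H)$ and $\Pi\wedge H$ have the same value.

*Proof*
By (Aux), the first program has the same value as $\Pi\wedge(d\to H)\wedge(B\to d)$, where $d$ is new. By the assumption, $\{d\}$ is a strongly connected component of the dependency graph of this program. So by (Split) the value is 1 iff $V\cup\{d\}$ satisfies
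$$\mathrm S[\Pi\wedge(d\to H);V]\ \wedge\ \mathrm S[B\to d;\,d].$$
The second conjunct holds by (Aux), applied to the empty program with empty $\mathbf p$. In the first, $d$ is true and is not intensional. By Lemma 3(i) and (Eq), we can add the fact $d$, simplify $d\to H$ to $H$, and remove the fact again. ∎

In the rest of the proof we describe a model $U$ by its *false set* $V\setminus U$. For a simplicial complex $K$ whose vertices belong to $V$, let $\Pi_K$ consist of the disjunctive facts $\bigvee N$ for all sets $N\subseteq V$ that are not faces of $K$. The false sets of its models are the faces of $K$. Its poset consists of the nonempty faces under reverse inclusion, and its order complex is the barycentric subdivision of $K$. Write $s(K)$ for the value of $\Pi_K$.

*Lemma 7*
If $K$ is the order complex of a finite poset $Q$, then $s(Q)=s(K)$.

*Proof*
Let $Q'$ consist of the subsets of $Q$ that have a least element, ordered by reverse inclusion. The map $\sigma\mapsto\{y: y\ge\min\sigma\}$ is an interior operator on $Q'$, and its image is isomorphic to $Q$. By Lemma 5, $s(Q)=s(Q')$.

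Use the elements of $Q$ as atoms. For each nonempty $N\subseteq Q$ without a least element, take the rule
$$\bigwedge\{y:\ y<x\text{ for all }x\in N\}\ \to\ \bigvee N.$$
A nonempty false set $\sigma$ with a least element satisfies all these rules. A nonempty false set $\sigma$ without one violates the rule for $N=\sigma$. So the poset of this program is $Q'$.

All edges of the dependency graph lead strictly downward in $Q$, and each body atom of a rule lies strictly below all its head atoms. By Lemma 6 we can delete all the bodies, one at a time. The false sets of the resulting program are the sets all of whose nonempty subsets have least elements, that is, the chains. Its value is therefore $s(K)$. ∎

*Lemma 8*
If $L$ is obtained from a finite complex $K$ by an elementary collapse, then $s(K)=s(L)$.

*Proof*
Let the removed faces be $N$ and $\tau=N\cup\{v\}$. In the poset of $\Pi_K$, the only element strictly below $N$ is $\tau$. The map that sends $N$ to $\tau$ and fixes everything else is thus an interior operator. Its image is the poset of
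$$\Pi_K\wedge\Big(v\to\bigvee N\Big).$$
By Lemma 5, this program has the value $s(K)$. The dependency graph of $\Pi_K$ has no edges, and $v\notin N$. By Lemma 6, the program has the same value as $\Pi_K\wedge\bigvee N$. The false sets of the latter are the faces of $L$. ∎

*Completion of the proof*
For complexes on disjoint vertex sets, $\Pi_{K\star L}$ has the same models as $\Pi_K\wedge\Pi_L$. By (Eq) and (Split),
$$s(K\star L)=s(K)\,s(L). \tag{A1}$$

Let $K\simeq L$ be nonempty finite complexes. The joins $K\star K\star K$ and $L\star L\star L$ are homotopy equivalent, and they are simply connected by (T5). By (T6) and Lemma 8, they have the same value. Since values are 0 or 1, equation (A1) gives
$$s(K)=s(K)^3=s(L)^3=s(L).$$

So $\mathcal C=\{K:s(K)=1\}$ is closed under homotopy equivalence, and it satisfies the join condition by (A1). It contains the empty space, because $\mathrm S[\top;\emptyset]$ is true. It does not contain the point: the point is the poset of the program $\bot\to d$ over $\{d\}$, and (Aux) shows that $\mathrm S[\bot\to d;\,d]$ is equivalent to $\neg d$. Hence $\mathcal C$ is admissible. By Lemmas 3(ii), 4 and 7, $\mathrm S=\mathrm S_{\mathcal C}$.

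Finally, for any admissible class $\mathcal C$, a complex $K$ on $V$ belongs to $\mathcal C$ iff $V\models\mathrm S_{\mathcal C}[\Pi_K;V]$. So the correspondence is injective and preserves inclusion in both directions. ∎

### *A.5 Proof of Theorem 5*

By Theorem 4, it suffices to consider admissible classes.

(i) The class $\{\emptyset\}$ is admissible, is contained in every admissible class, and gives SM.

(ii) By the universal coefficient theorem, $X$ is a homology sphere iff $b_\ell(X)=1$ for all primes $\ell$. By (T5), these complexes form an admissible class. It contains $S^0$, so it differs from $\{\emptyset\}$.

Let an admissible class $\mathcal C$ contain a nonempty complex $X$. Then it contains $X\star X$, which by (T5) is homotopy equivalent to $S^0\star Z$ for a finite complex $Z$. Hence $\mathcal C$ contains $S^0$. It then contains every sphere, since spheres are joins of copies of $S^0$.

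If $Y$ is a nonempty homology sphere, then $Y\star S^1$ is a simply connected homology sphere. By the theorems of Hurewicz and Whitehead, it is homotopy equivalent to a sphere. So $Y\star S^1\in\mathcal C$, and therefore $Y\in\mathcal C$.

(iii) By (T5), each class $\mathcal C_\ell=\{X:b_\ell(X)\ne0\}$ is admissible. Let $M_\ell$ be a triangulation of the space obtained by attaching a disc to a circle along a map of degree $\ell$. Then $b_\ell(M_\ell)=2$, and $b_k(M_\ell)=0$ for all primes $k\ne\ell$. So the classes $\mathcal C_\ell$ are pairwise incomparable.

Let $\mathcal C$ be admissible, and put $\pi(X)=\{\ell:b_\ell(X)\ne0\}$. The integral homology of $X$ is finitely generated, so $\pi(X)$ is either finite or the set of all primes. Also $\pi(X\star Y)=\pi(X)\cap\pi(Y)$.

If $\pi(X)$ is empty, then $X$ is nonempty and its reduced integral homology vanishes. In that case $X\star X$ is simply connected with vanishing reduced homology, and hence contractible. So $X\notin\mathcal C$.

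The sets $\pi(X)$ for $X\in\mathcal C$ are therefore nonempty, closed under intersection, and each finite or equal to the set of all primes. Such a family has a least member. For any prime $\ell$ in that member, $\mathcal C\subseteq\mathcal C_\ell$.

(iv) For each nonempty set $A$ of primes, the class $\{X:b_\ell(X)=1\text{ for all }\ell\in A\}$ is admissible by (T5). It contains the one-point union of $S^1$ and $M_k$ iff $k\notin A$. So these classes are pairwise distinct. There are only countably many finite complexes up to isomorphism, so there are at most continuum many admissible classes. ∎

### *A.6 Proof of Corollary 1*

The first condition implies the second by Theorem 2.

Assume the second, and take $F=G=\top$ and $H=p\vee q$. If $\{p,q\}$ satisfied $\mathrm S[H;\,p,q]$, it would satisfy $\mathrm S[H;\,p]$. But $\mathrm R(H,p,\{p,q\})$ is a point, which contradicts Theorem 4. So the third condition holds.

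The third condition says that $S^0$ does not belong to the class of $\mathrm S$. By Theorem 5(ii), $\mathrm S$ is then SM. ∎

### *A.7 Proof of Proposition 1*

By Theorem 4, $\mathrm S$ accepts every model whose reduct space is empty, and no model whose reduct space is contractible.

(i) In the reduct, every instance of a head amounts to an atom or a truth value, and bodies are monotone. So the models of the reduct are closed under intersection. The reduct space is therefore empty or has a least element, and in the latter case it is contractible.

(ii) Let $I$ be a model of the program. Form a split program by choosing from each nonempty head the atoms that are true in $I$, or any one atom if there are none. Then $I$ satisfies the split program, so the least model $U$ of its reduct is contained in $I$. If $U=I$, then $I$ is a possible model.

Otherwise $U$ belongs to the reduct space of the original program. So does $M\cap U$, for every $M$ in that space. Indeed, suppose that the body of a rule of the reduct holds in $M\cap U$. Then some head atom belongs to $M$, and every head atom that is true in $I$ belongs to $U$. Since $M\supseteq M\cap U\subseteq U$, fact (T1) shows that the identity map is homotopic to a constant map. The reduct space is thus contractible, and $\mathrm S$ does not accept $I$. ∎
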